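\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\bar{\mathcal{S}}}
\newcommand{\Wass}{\mathsf{W}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{The Sharp Modulus of Continuity in\\ Wasserstein Robust Stochastic Control}
\author{Claude}
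\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Blanchet showed that Wasserstein-$p$ ambiguity of radius $\delta$ makes discounted value functions Lipschitz, with a constant of order at most $p2^p/\delta$. We determine the worst-case regularity. For bounded rewards on a geodesic state space, the optimal modulus of continuity is the robust value function of a model on the half-line with affine nominal dynamics. This holds for every order $p$, radius $\delta$ and discount factor $\gamma$, and the nominal kernel need only be Lipschitz in the Wasserstein-$1$ distance. For $p=1$ the optimal Lipschitz constant is an explicit series, valid on all Polish spaces. For Lipschitz rewards and expansion rate $L>1/\gamma$, the optimal constant has order $(p/\delta)^{1-\alpha}$ on geodesic spaces and $p\,\delta^{\alpha-1}$ on general Polish spaces, where $\alpha=\log(1/\gamma)/\log L$. For unbounded rewards, under exactly the hypotheses of Wang and Blanchet, we replace their factor $p2^{p-1}$ by $p/2$ and prove that the resulting bound is optimal. A higher moment condition on the weight improves the exponent of $\delta$. We also treat ambiguity in the driving noise.
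\end{abstract}

\section{Introduction}

In a robust Markov decision process (MDP), each transition law is chosen by an adversary from a set of plausible laws \cite{iyengar,nilim}. On a continuous state space the resulting value function usually has to be approximated, and its modulus of continuity governs how fine the approximation must be. Without ambiguity, an $\ell$-Lipschitz reward and an $L$-Lipschitz kernel give the Lipschitz constant $\ell/(1-\gamma L)$ when $\gamma L<1$ \cite{hinderer}. When $\gamma L\ge1$, the value function may fail to be Lipschitz.

Wang and Blanchet \cite{wb} proved that Wasserstein ambiguity removes the restriction on $\gamma L$. If the nominal kernel is $L$-Lipschitz in $\Wass_p$, their main theorem bounds a weighted Lipschitz seminorm of the robust value function by
\begin{equation}\label{eq:wb}
 [V_\delta]_\kappa\le L_r+p2^{p-1}\frac{L\bar V_\kappa}{\delta},
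\end{equation}
where $L_r$ is the seminorm of the reward and $\bar V_\kappa$ bounds the size of $V_\delta$. This paper asks for the best possible estimate. Their motivating example indicates what to expect.

\begin{example}\label{ex:holder}
Following \cite[Example 1]{wb}, take the states $[0,1]$, one action, the dynamics $x\mapsto\min\{2x,1\}$, the discount $\gamma=2^{-\alpha}$ with $\alpha\in(0,1)$, and the reward $(x^\alpha-\gamma)_+$. The non-robust value is $x^\alpha$. A perturbation of Wasserstein size $\delta$ lowers the mean of this function by at most $\delta^\alpha$, so $V_\delta(x)\ge x^\alpha-\gamma\delta^\alpha/(1-\gamma)$. Also $V_\delta(0)=0$. For small $\delta$, the choice $x=(1-\gamma)^{-1/\alpha}\delta$ gives
\[
 \Lip(V_\delta)\ge(1-\gamma)^{1/\alpha}\delta^{\alpha-1}.
\]
The bound \eqref{eq:wb} gives only $O(\delta^{-1})$. Corollary~\ref{cor:rates} shows that $\delta^{\alpha-1}$ is the true order.
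\end{example}

Our results cover two classes of rewards.
\begin{itemize}[leftmargin=*]
\item For bounded rewards, Theorem~\ref{thm:main} identifies the least regular model. Among all geodesic state spaces, it is the half-line with dynamics $x\mapsto Lx+\delta$. The theorem does not need a proper state space, and it needs the kernel to be Lipschitz only in $\Wass_1$, whatever the order of the ball. For instance, let $p=1$ and let $r(x,a)\in[0,R]$ be $\ell$-Lipschitz in $x$. Then the largest possible Lipschitz constant of $V_\delta$, over all Polish state spaces, is exactly
\begin{equation}\label{eq:intro}
 \ell+\sum_{k\ge1}(\gamma L)^k\min\Big\{\ell,\ \frac{R}{\delta(1+L+\dots+L^{k-1})}\Big\}.
\end{equation}
Corollary~\ref{cor:rates} gives the sharp joint dependence on $p$ and $\delta$ when $L>1$.
\item For unbounded rewards, Theorem~\ref{thm:weighted} keeps the hypotheses of \cite{wb}, divides the second term of \eqref{eq:wb} by $2^p$, and shows that no further improvement is possible under these hypotheses. Theorem~\ref{thm:moment} improves the exponent of $\delta$ when the reward is also Lipschitz in the next state and the weight satisfies a drift condition of order higher than one.
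\end{itemize}
Theorem~\ref{thm:noise} extends the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:weighted} to both noise-robust formulations.

The proof of \eqref{eq:wb} uses only the size of the continuation value. We instead pass its whole modulus of continuity through the Bellman operator. This requires an exact one-step estimate (Proposition~\ref{prop:step}) and the fact that the estimate preserves concavity (Lemma~\ref{lem:concave}), so that it can be iterated without loss.

\subsection{Literature Review}

\paragraph{Wasserstein robust control.}
The closest work is \cite{wb}. We use its formulations, its existence theorems for unbounded rewards, and its idea of trading a change of state for a change of radius. The noise-robust models come from \cite{wsbz}. Neufeld and Sester \cite{ns} bound the gap between robust and non-robust values. In continuous time, Gim, Yang and Kim \cite{gyk} find the largest change of the value caused by changing the ball. Their bound is attained by a scalar linear model and has three regimes analogous to those of Corollary~\ref{cor:rates}. These two results compare different ambiguity sets at one state, whereas we compare different states at one radius.

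\paragraph{Duality and sensitivity.}
We rely on the duality theorem of Blanchet and Murthy \cite{bm}. Mixing feasible laws, as in Lemma~\ref{lem:mix}, is the standard argument for concavity of the worst-case loss in the transport budget \cite{zyg}. Chu \cite{chu} uses concave majorants of the growth of a loss to bound the gap between its robust and nominal means.

\paragraph{Moduli of continuity.}
The H\"older exponent $\log(1/\gamma)/\log L$ of non-robust values is known; see Harder and Peitz \cite{hp} and their references. They also show that a scalar linear system attains their modulus in continuous time. Bounding a modulus by the solution of a one-dimensional equation is an established method for parabolic equations \cite{ac}, and related coupling arguments are used for stochastic games \cite{lp}. Our contribution is to find the one-dimensional problem that is extremal under Wasserstein ambiguity and to prove the comparison.

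\section{Wasserstein Robust Control on Polish Spaces}

The state, action and noise spaces $\X,\A,\W$ are Polish, and $d$ denotes the metric of the space at hand. A space is \emph{geodesic} if any two points are joined by an isometric copy of an interval. Closed convex subsets of separable Banach spaces are examples. Fix $\gamma\in(0,1)$, $p\in[1,\infty)$ and $\delta>0$. We write $\cP_p(E)$ for the laws on $E$ with finite $p$th moment, $\Wass_p$ for the Wasserstein distance, $\Delta_z$ for the point mass at $z$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $\mu\in\cP_p(E)$, put
\[
 I_\delta(h,\mu):=\inf\Big\{\int h\,d\nu:\ \nu\in\cP_p(E),\ \Wass_p(\nu,\mu)\le\delta\Big\}.
\]

\paragraph{Kernel-robust model.}
The data are a Borel kernel $P_0(\cdot\mid x,a)\in\cP_p(\X)$ and a reward $r:\X\times\A\times\X\to\R_+$. The Bellman operator is
\[
 \cT_\delta v(x):=\sup_{a\in\A}I_\delta\big(r(x,a,\cdot)+\gamma v,\ P_0(\cdot\mid x,a)\big).
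\]

\paragraph{Noise-robust model.}
The data are dynamics $f:\X\times\A\times\W\to\X$, a reward $r:\X\times\A\times\W\to\R_+$ and a noise law $\psi_0\in\cP_p(\W)$. Let $\Phi_{\rm CAA}$ be the set of point masses on $\A$, and $\Phi_{\rm CAU}$ the set of all laws on $\A$. They correspond to an adversary who is aware, or unaware, of the current action. For ${\rm M}\in\{{\rm CAA},{\rm CAU}\}$, the Bellman operator is
\begin{equation}\label{eq:noiseop}
 \cT^{\rm M}_\delta v(x):=\sup_{\phi\in\Phi_{\rm M}}I_\delta(h^\phi_x,\psi_0),\qquad
 h_x^\phi(w):=\int\big[r(x,a,w)+\gamma v(f(x,a,w))\big]\phi(da).
\end{equation}

\subsection{Moduli, Duality, and Sharp Sensitivity}

A \emph{modulus} is a bounded, non-decreasing, concave function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. A jump at $0$ is allowed. A modulus is lower semicontinuous and subadditive, and $g(t)/t$ increases to a limit $g'(0)\in[0,\infty]$ as $t\downarrow0$. On $(0,\infty)$ it is the infimum of its supporting lines $A+st$, all of which have $A,s\ge0$. A function $h$ \emph{has modulus} $g$ if $|h(y)-h(z)|\le g(d(y,z))$ for all $y,z$.

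For a modulus $g$ and $u\ge0$, define
\begin{align}
 \cS g(u)&:=\inf\big\{\E g(Y):\ Y\ge0,\ \|u+\delta-Y\|_p\le\delta\big\},\label{eq:S}\\
 \bS g(u)&:=\Big(1-\frac{\delta^p}{(u+\delta)^p}\Big)g(u+\delta).\notag
\end{align}
We write $\cS_{p,\delta}$ when the parameters vary. Replacing $Y$ by $\min\{Y,u+\delta\}$ shows that \eqref{eq:S} is unchanged if we require $Y\le u+\delta$, or if we relax the constraint to $\|(u+\delta-Y)_+\|_p\le\delta$. For $\xi\in[0,\delta)$, the variable with values in $\{0,u+\delta-\xi\}$ that meets the constraint with equality gives
\begin{equation}\label{eq:G}
 \cS g(u)\le G_\xi(u):=\frac{(u+\delta)^p-\delta^p}{(u+\delta)^p-\xi^p}\,g(u+\delta-\xi).
\end{equation}

\begin{lemma}\label{lem:concave}
If $g$ is a modulus, then so are $\cS g$ and $\bS g$. Moreover $\cS g\le\min\{g,\bS g\}$, and $\cS g=\bS g$ when $p=1$.
\end{lemma}

\begin{proof}
Write $T=u+\delta$. The choice $Y=u$ gives $\cS g\le g$, and \eqref{eq:G} gives $\cS g\le G_0=\bS g$. If $p=1$, a feasible $Y\in[0,T]$ satisfies $\E Y\ge u$ and $g(Y)\ge Yg(T)/T$, so $\cS g\ge\bS g$. Both functions are bounded, vanish at $0$ and are non-decreasing; for $\cS g$ the last property follows from the relaxed constraint. It remains to prove concavity.

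\paragraph{Concavity of $G_\xi$.}
We claim that $1/(T^p-\xi^p)$ and $\chi(T):=(T-\xi)/(T^p-\xi^p)$ are convex on $T>\xi$. The first equals $\sum_{j\ge0}\xi^{pj}T^{-p(j+1)}$. For the second, the case $\xi=0$ is clear, and otherwise we rescale to $\xi=1$. Then
\[
 \chi''(T)=\frac{pT^{p-2}Q(T)}{(T^p-1)^3},\qquad Q(T)=(p-1)(T^{p+1}-1)-(p+1)(T^p-T).
\]
Here $Q(1)=0$, and $Q'(T)=(p+1)[(p-1)T^p-pT^{p-1}+1]\ge0$ by Young's inequality. This proves the claim. If $g$ is replaced by a supporting line $A+st$, then $G_\xi$ becomes
\[
 A\Big(1-\frac{\delta^p-\xi^p}{T^p-\xi^p}\Big)+s\big(T-\xi-(\delta^p-\xi^p)\chi(T)\big),
\]
which is concave. Taking the infimum over supporting lines shows that $G_\xi$ is concave. In particular, so is $\bS g$.

\paragraph{Local concave majorants.}
Fix $u>0$. The planar set $K=\{((T-y)^p,s):0\le y\le T,\ g(y)\le s\le g(T)\}$ is compact. The number $\cS g(u)$ is the least second coordinate of a point of $\operatorname{conv}K$ whose first coordinate is at most $\delta^p$. A minimizing point is not interior to $\operatorname{conv}K$. It therefore lies on a supporting line and is a convex combination of two points of $K$. Hence \eqref{eq:S} has a minimizer $Y\in[0,T]$ with at most two atoms.

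If $0$ is not an atom, then $Y+u'-u$ is feasible for all $u'$ near $u$, and $\E g(Y+u'-u)$ is concave in $u'$. If $0$ is an atom, then $T>\delta$ forces a second atom $T-\xi$ with $\xi<\delta$ and mass at least $(T^p-\delta^p)/(T^p-\xi^p)$. In that case $\cS g(u)=G_\xi(u)$. In both cases, near $u$ the function $\cS g$ lies below a concave function that agrees with it at $u$.

\paragraph{Concavity of $\cS g$.}
The function $\cS g$ is lower semicontinuous. Indeed, if $u_n\to u$, optimal laws for $u_n$ are supported in a common compact interval, their weak limit points are feasible for $u$, and $g$ is lower semicontinuous. Suppose that $\cS g$ falls strictly below one of its chords $c$, over an interval $[u_1,u_2]$. Let $u\in(u_1,u_2)$ be the largest minimizer of $\cS g-c$ on this interval, and let $G$ be a local concave majorant touching at $u$. The concave function $G-c$ has a local minimum at $u$, so it is constant near $u$. Then all points near $u$ minimize $\cS g-c$, which contradicts the choice of $u$.
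\end{proof}

We use the following case of \cite[Theorem 1]{bm}. If $E$ is Polish, $\mu\in\cP_p(E)$, and $h$ is bounded and lower semicontinuous, then
\begin{equation}\label{eq:dual}
 I_\delta(h,\mu)=\sup_{\lambda\ge0}\Big\{\int h^\lambda d\mu-\lambda\delta^p\Big\},\qquad h^\lambda(z):=\inf_{y\in E}\{h(y)+\lambda d(z,y)^p\}.
\end{equation}
In the next proposition, $W$ will be the displacement made by the adversary, and $U$ the displacement caused by a change of state. Only the mean of $U$ enters.

\begin{proposition}\label{prop:step}
Let $E$ be Polish, and let $h:E\to\R$ be lower semicontinuous with modulus $g$. Let $Z\sim\mu\in\cP_p(E)$ and $Z'\sim\nu$ satisfy $d(Z,Z')\le U+W$, where $U,W\ge0$, $\E U\le u$ and $\|W\|_p\le\delta$. Then
\[
 I_\delta(h,\mu)\le\int h\,d\nu+\bS g(u).
\]
If $E$ is geodesic, the same bound holds with $\cS$ in place of $\bS$.
\end{proposition}

\begin{proof}
If $u=0$, then $\nu$ is feasible and there is nothing to prove. Let $u>0$ and fix $\lambda\ge0$. In each case we find a function $\Gamma$ such that $h^\lambda(z)\le h(z')+\Gamma(t)$ whenever $d(z,z')\le t$. By \eqref{eq:dual}, it then suffices to bound
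\[
 J:=\E\,\Gamma(U+W)-\lambda\delta^p .
\]

\paragraph{Geodesic spaces.}
For $y\in[0,t]$, consider the point at distance $\min\{y,d(z,z')\}$ from $z'$ on a geodesic to $z$. It is within $t-y$ of $z$. We may therefore take $\Gamma(t)=\inf_{0\le y\le t}\{g(y)+\lambda(t-y)^p\}$.

By Lemma~\ref{lem:concave}, $\cS g$ has a supporting line $v\mapsto A+sv$ at $u$, with $A,s\ge0$. If $Y\in[0,v+\delta]$ is feasible for $\cS g(v)$ and $w\ge\delta$, then $\|v+w-Y\|_p\le w$ by Minkowski's inequality. Hence
\begin{equation}\label{eq:star}
 \Gamma(v+w)-\lambda w^p\le\cS g(v)\le A+sv\qquad(v\ge0,\ w\ge\delta).
\end{equation}
Put $\tau=\min\{\lambda,\ s/(p\delta^{p-1})\}$. We claim that
\begin{equation}\label{eq:claim}
 \Gamma(v+w)-\lambda\delta^p\le A+sv+\tau(w^p-\delta^p)\qquad(v,w\ge0).
\end{equation}
Suppose first that $v+w\ge\delta$. By \eqref{eq:star} at the pair $(v+w-\delta,\delta)$, the left side of \eqref{eq:claim} is at most $A+sv+s(w-\delta)$. There are three cases.
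\begin{itemize}[leftmargin=*]
\item If $w<\delta$, the claim follows from $\tau(\delta^p-w^p)\le\tau p\delta^{p-1}(\delta-w)\le s(\delta-w)$.
\item If $w\ge\delta$ and $\tau<\lambda$, it follows from $s(w-\delta)=\tau p\delta^{p-1}(w-\delta)\le\tau(w^p-\delta^p)$.
\item If $w\ge\delta$ and $\tau=\lambda$, it is \eqref{eq:star} itself.
\end{itemize}
Suppose now that $v+w<\delta$. Since $\Gamma(t)\le\lambda t^p$ and $\tau\le\lambda$, the left side of \eqref{eq:claim} is at most
\[
 \tau\big((v+w)^p-\delta^p\big)\le\tau(w^p-\delta^p)+\tau p\delta^{p-1}v\le\tau(w^p-\delta^p)+sv .
\]
This proves \eqref{eq:claim}. Taking expectations at $(U,W)$ gives $J\le A+su=\cS g(u)$.

\paragraph{General spaces.}
Testing the infimum in $h^\lambda(z)$ at $z$ and at $z'$ allows $\Gamma(t)=\min\{g(t),\lambda t^p\}$. Let $T=u+\delta$, so that $\E(U+W)\le T$. If $\lambda T^p\ge g(T)$, Jensen's inequality gives $J\le g(T)-\lambda\delta^p\le\bS g(u)$. The case $\lambda=0$ is trivial, so assume $0<\lambda T^p<g(T)$. If $p=1$, then $J\le\lambda u\le\bS g(u)$.

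If $p>1$, let $A+st$ support $g$ at $T$, and choose $b>T$ with $\lambda b^p=A+sb$. Considering $t\le b$ and $t\ge b$ separately, we have
\[
 \Gamma(t)\le A\min\{1,(t/b)^p\}+s\min\{t,\ t^p/b^{p-1}\}.
\]
For $t=v+w>0$ with $v,w\ge0$, we also have
\begin{align*}
 \min\{1,(t/b)^p\}-(w/b)^p&\le1-(1-v/b)_+^p\le 1-(1-v/T)_+^p,\\
 \min\{t,\ t^p/b^{p-1}\}-w^p/b^{p-1}&\le t-w^p/t^{p-1}.
\end{align*}
For the first line, use that $t^p-(t-v)^p$ increases with $t$ when $t\le b$, and that $w\ge(b-v)_+$ when $t>b$. For the second, bound the minimum by the average with weights $1-(w/t)^p$ and $(w/t)^p$. Since $\lambda=Ab^{-p}+sb^{1-p}$, we obtain
\[
 \Gamma(v+w)-\lambda w^p\le A\big[1-(1-v/T)_+^p\big]+s\Big[v+w-\frac{w^p}{(v+w)^{p-1}}\Big],
\]
where the last bracket is $0$ at the origin. Both brackets are concave in $(v,w)$, since $w^p/t^{p-1}$ is the perspective of a convex function. Being also non-negative on the quadrant, they are non-decreasing in each variable. As $\E W^p\le\delta^p$ and $\E W\le\delta$, Jensen's inequality bounds $J$ by the value of the right side at $(u,\delta)$. This value is $(A+sT)(1-(\delta/T)^p)=\bS g(u)$.
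\end{proof}

\subsection{Weights and Mixtures}

For unbounded rewards we use a Borel weight $\kappa:\X\to[1,\infty)$ that is bounded on compact sets, and the seminorm of \cite{wb},
\[
 [v]_\kappa:=\sup_{x\ne x'}\frac{|v(x)-v(x')|}{(\kappa(x)+\kappa(x'))\,d(x,x')}.
\]
The following lemma takes the place of Proposition~\ref{prop:step} when the integrand has no modulus.

\begin{lemma}\label{lem:mix}
Let $h:E\to[0,\infty]$ be Borel, let $\mu,\nu,\eta\in\cP_p(E)$, and let $\rho,J,H,H'\in[0,\infty)$. Suppose that $\Wass_p(\mu,\nu)\le\delta+\rho$, $\int h\,d\nu\le J$ and $\int h\,d\mu\le J+H$. Then
\begin{equation}\label{eq:mix1}
 I_\delta(h,\mu)\le J+\frac{p\rho}{\delta+\rho}H.
\end{equation}
If also $\Wass_p(\mu,\eta)\le\rho$ and $\int h\,d\eta\le J+H'$, then
\begin{equation}\label{eq:mix2}
 I_\delta(h,\mu)\le J+\frac{p\rho}{2\delta}(H+H').
\end{equation}
\end{lemma}

\begin{proof}
Mixing couplings shows that $\Wass_p(\mu,\cdot)^p$ is convex. Thus $(1-\theta)\nu+\theta\mu$ is feasible for $\theta=1-(\delta/(\delta+\rho))^p\le p\rho/(\delta+\rho)$. This gives \eqref{eq:mix1}, and also \eqref{eq:mix2} when $\rho\ge\delta$. When $\rho<\delta$, the law $(1-\theta')\nu+\theta'\eta$ is feasible for
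\[
 \theta'=\frac{(\delta+\rho)^p-\delta^p}{(\delta+\rho)^p-\rho^p}\le\frac{p\rho(\delta+\rho)^{p-1}}{\delta(\delta+\rho)^{p-1}}=\frac{p\rho}{\delta}.
\]
Hence $I_\delta(h,\mu)\le J+p\rho H'/\delta$. Averaging this with \eqref{eq:mix1} gives \eqref{eq:mix2}.
\end{proof}

\section{Wasserstein Ambiguity in the Kernel}

We begin with bounded rewards.

\begin{assumption}\label{as:bounded}
There are moduli $\omega_1,\omega_2$ with $\ell:=\omega_1'(0)<\infty$, and a constant $L>0$, such that the following hold for all arguments.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The reward is bounded and lower semicontinuous in the next state, and
\[
 |r(x,a,y)-r(x',a,y')|\le\omega_1(d(x,x'))+\omega_2(d(y,y')).
\]
\item $\Wass_1\big(P_0(\cdot\mid x,a),P_0(\cdot\mid x',a)\big)\le L\,d(x,x')$.
\end{enumerate}
\end{assumption}

Every kernel model of \cite{wb} with $\kappa\equiv1$ and $r\le R$ satisfies this assumption, with $\omega_1(t)=\min\{2L_rt,R\}$ and $\omega_2(t)=R\mathbf 1\{t>0\}$. For $p>1$, condition (ii) is strictly weaker than the condition in \cite{wb}. For example, the kernel $(1-x)\Delta_0+x\Delta_1$ on $[0,1]$ satisfies (ii), but its $\Wass_p$ increments are $|x-x'|^{1/p}$.

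Consider the equations
\begin{equation}\label{eq:fixed}
 \omega^*(t)=\omega_1(t)+\cS(\omega_2+\gamma\omega^*)(Lt),\qquad
 \bar\omega(t)=\omega_1(t)+\bS(\omega_2+\gamma\bar\omega)(Lt).
\end{equation}
By Lemma~\ref{lem:concave}, each right side maps moduli to moduli. Both maps are monotone $\gamma$-contractions in the supremum norm, so each equation is solved by a unique modulus. Moreover $\omega^*\le\bar\omega$, with equality when $p=1$. The first equation is the Bellman equation of the \emph{half-line model}, which has one action and
\[
 \X=[0,\infty),\qquad P_0(\cdot\mid x)=\Delta_{Lx+\delta},\qquad r(x,y)=\omega_1(x)+\omega_2(y).
\]
The offset $\delta$ makes the adversary spend its whole budget to keep the state at $0$. Finally, put
\[
 \sigma:=\gamma\omega_1+\omega_2,\qquad m_k:=1+L+\dots+L^{k-1},\qquad \Lambda_p(\delta):=(\omega^*)'(0),\qquad\bar\Lambda_p(\delta):=\bar\omega'(0).
\]

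\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:bounded}, $\cT_\delta$ has a unique bounded Borel fixed point $V_\delta$, and the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\X$ is geodesic or $p=1$, then
\[
 |V_\delta(x)-V_\delta(x')|\le\omega^*(d(x,x'))\qquad\text{for all }x,x'\in\X.
\]
The half-line model satisfies Assumption~\ref{as:bounded} and attains equality at every distance. Thus $\Lambda_p(\delta)$ is the maximum of $\Lip(V_\delta)$ over this class of models.
\item On every Polish space, $V_\delta$ has modulus $\bar\omega$, and
\begin{equation}\label{eq:barLambda}
 \Lip(V_\delta)\le\bar\Lambda_p(\delta)=\ell+\frac{pL}{\delta}\sum_{k\ge1}\gamma^{k-1}\sigma(m_k\delta)\prod_{j=2}^k\big(1-m_j^{-p}\big).
\end{equation}
In particular, the optimal constant for $p=1$ is
\begin{equation}\label{eq:Lambda1}
 \Lambda_1(\delta)=\ell+L\sum_{k\ge1}(\gamma L)^{k-1}\frac{\sigma(m_k\delta)}{m_k\delta}.
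\end{equation}
\item If $L>1$, the supremum of $\Lip(V_\delta)$ over all models satisfying Assumption~\ref{as:bounded} is at least $c_p\bar\Lambda_p(\delta)$, where $c_p:=\prod_{k\ge1}(1-L^{-kp})\ge c_1>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare value iteration on $\X$ with the iteration of \eqref{eq:fixed}.

\paragraph{One-step comparison.}
Let $v$ be continuous with modulus $\omega$. Fix $x,x',a$, and put $t=d(x,x')$ and $h_x=r(x,a,\cdot)+\gamma v$. The function $h_{x'}$ is lower semicontinuous with modulus $g=\omega_2+\gamma\omega$, and $h_{x'}\le h_x+\omega_1(t)$. Let $\nu$ satisfy $\Wass_p(\nu,P_0(\cdot\mid x,a))\le\delta$. Gluing two optimal couplings \cite[Chapters 1 and 4]{villani} gives $Z\sim P_0(\cdot\mid x',a)$, $\tilde Z\sim P_0(\cdot\mid x,a)$ and $Z'\sim\nu$ with
\[
 \E\,d(Z,\tilde Z)\le Lt,\qquad\|d(\tilde Z,Z')\|_p\le\delta.
\]
Proposition~\ref{prop:step} yields
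\[
 I_\delta\big(h_{x'},P_0(\cdot\mid x',a)\big)\le\int h_x\,d\nu+\omega_1(t)+\bS g(Lt).
\]
Take the infimum over $\nu$ and then the supremum over $a$. By symmetry in $x$ and $x'$, the function $\cT_\delta v$ has modulus $\omega_1+\bS(\omega_2+\gamma\omega)(L\,\cdot)$. It is continuous, because $\ell<\infty$ and $\bS g(u)\le pu\sup g/\delta$. On a geodesic space the same argument applies with $\cS$.

\paragraph{Iteration and attainment.}
The iterates $\cT_\delta^n0$ are therefore bounded and continuous. Their moduli are given by the iterates of \eqref{eq:fixed} started at $0$. Since $\cT_\delta$ contracts the supremum distance between bounded Borel functions by the factor $\gamma$, the iterates converge uniformly to its unique bounded Borel fixed point. The limit has modulus $\bar\omega$, and it has modulus $\omega^*$ if $\X$ is geodesic or $p=1$.

The half-line model satisfies Assumption~\ref{as:bounded} because moduli are subadditive and lower semicontinuous. By uniqueness its value function is $\omega^*$, so $V_\delta(t)-V_\delta(0)=\omega^*(t)$. This proves (i).

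\paragraph{Explicit constants.}
Let $t_k=L^kt+m_k\delta$, so that $t_{k+1}=Lt_k+\delta$. Iterating the second equation of \eqref{eq:fixed} gives
\[
 \bar\omega(t)=\omega_1(t)+\sum_{k\ge1}\gamma^{k-1}\sigma(t_k)\prod_{j=1}^k\big(1-(\delta/t_j)^p\big).
\]
As $t\downarrow0$, we have $(1-(\delta/t_1)^p)/t\to pL/\delta$ and $t_j\to m_j\delta$. Dominated convergence gives \eqref{eq:barLambda}. For $p=1$ we have $1-1/m_j=Lm_{j-1}/m_j$, so the product in \eqref{eq:barLambda} equals $L^{k-1}/m_k$. This proves (ii).

\paragraph{A lower bound without geodesics.}
Let $L>1$ and $t>0$. Form a path $z_0,z_1,\dots$ whose edge $z_kz_{k+1}$ has length $L^k\delta$. Attach a leaf $z_0'$ to $z_0$ by an edge of length $t$, and a leaf $z_1'$ to $z_1$ by an edge of length $Lt$. Let $\X$ be the vertex set with the tree metric, and write $|x|=d(z_0,x)$, so that $|z_k|=m_k\delta$ for $k\ge1$. Take one action, the reward $\omega_1(|x|)+\omega_2(|y|)$, and the nominal dynamics
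\[
 z_k\mapsto z_{k+1},\qquad z_0'\mapsto z_1',\qquad z_1'\mapsto z_2 .
\]
This map is $L$-Lipschitz on each edge, so Assumption~\ref{as:bounded} holds.

Put $h(y)=\omega_2(|y|)+\gamma V_\delta(y)\ge0$. The adversary can keep the state at $z_0$, so $V_\delta(z_0)=0$. For $k\ge1$, all other vertices are at distance at least $L^k\delta$ from $z_{k+1}$. The adversary can thus remove mass at most $L^{-kp}$ from it, and
\[
 h(z_k)\ge\sigma(m_k\delta)+\gamma(1-L^{-kp})h(z_{k+1}).
\]
The bound for $k=1$ also holds for $h(z_1')$. All vertices other than $z_1,z_1'$ are at distance at least $\delta+Lt$ from $z_1'$. Hence
\[
 V_\delta(z_0')\ge\omega_1(t)+\Big(1-\frac{\delta^p}{(\delta+Lt)^p}\Big)c_p\sum_{k\ge1}\gamma^{k-1}\sigma(m_k\delta).
\]
Dividing by $t$ and letting $t\downarrow0$ proves (iii).
\end{proof}

\begin{remark}
With $\omega_1(t)=\min\{\ell t,R\}$ and $\omega_2=0$, formula \eqref{eq:Lambda1} becomes \eqref{eq:intro}. It also improves the dependence on the horizon. For non-expansive dynamics ($L=1$) it gives
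\[
 \Lambda_1(\delta)\le\ell+\frac R\delta\log\frac1{1-\gamma},
\]
whereas both \eqref{eq:wb} and the non-robust bound grow like $1/(1-\gamma)$.
\end{remark}

\subsection{Dependence on the Radius and the Order}

For $L>1$ on geodesic spaces, a ball of order $p$ and radius $\delta$ regularizes like a ball of order $1$ and radius $\delta/p$.

\begin{corollary}\label{cor:rates}
Let $L>1$. For all $p\ge1$ and $\delta>0$,
\begin{gather}
 \Lambda_1(\delta/p)\le\Lambda_p(\delta)\le\frac{e}{e-1}\,\frac{L}{L-1}\,\Lambda_1(\delta/p),\label{eq:two1}\\
 p\,(\Lambda_1(\delta)-\ell)\le\bar\Lambda_p(\delta)-\ell\le\frac{pL}{L-1}\,(\Lambda_1(\delta)-\ell).\label{eq:two2}
\end{gather}
Suppose also that $0<\sigma'(0)<\infty$, and put $\alpha=\log(1/\gamma)/\log L$. For $p\ge1$ and $\delta\le1/2$, the supremum of $\Lip(V_\delta)$ has the following order, with upper and lower constants that depend only on $\gamma,L,\omega_1,\omega_2$:
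\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccc}
 &\gamma L<1&\gamma L=1&\gamma L>1\\\hline
 \text{geodesic spaces}&1&\log(p/\delta)&(p/\delta)^{1-\alpha}\\
 \text{all Polish spaces}&p&p\log(1/\delta)&p\,\delta^{\alpha-1}
\end{array}
\]
\end{corollary}

\begin{proof}
Put $\epsilon=\delta/p$, and let $Y$ be feasible for $\cS_{p,\delta}g(u)$. Bernoulli's inequality $(1+s)_+^p\ge(1+ps)_+$, at $s=(u-Y)/\delta$, gives $\E(u+\epsilon-Y)_+\le\epsilon$. Thus $\cS_{p,\delta}g\ge\cS_{1,\epsilon}g$, and monotone iteration of \eqref{eq:fixed} gives the lower bound in \eqref{eq:two1}.

For the upper bound, let $g=\omega_2+\gamma\omega^*$. Since $\cS g\le g$, we have $g(t)\le\sigma(t)+\gamma g(Lt)$. Iterating and using $L^{k-1}\le m_k$ gives $g(\epsilon)\le\sum_{k\ge1}\gamma^{k-1}\sigma(m_k\epsilon)$. By \eqref{eq:G} with $\xi=\delta-\epsilon$,
\[
 \Lambda_p(\delta)\le\ell+\frac{L\,g(\epsilon)}{\epsilon\,(1-(1-1/p)^p)}\le\ell+\frac e{e-1}\,\frac L\epsilon\sum_{k\ge1}\gamma^{k-1}\sigma(m_k\epsilon).
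\]
Now compare with \eqref{eq:Lambda1}, using $L^{k-1}/m_k\ge(L-1)/L$. The same inequality gives \eqref{eq:two2}, because the product in \eqref{eq:barLambda} lies between $L^{k-1}/m_k$ and $1$.

If $0<\sigma'(0)<\infty$, then $\sigma(t)$ is comparable to $\min\{t,1\}$. Hence $\Lambda_1(\delta)-\ell$ is comparable to $\sum_{k\ge1}\min\{(\gamma L)^k,\gamma^k/\delta\}$. Splitting this sum at $k=\log(1/\delta)/\log L$ gives the orders $1$, $\log(1/\delta)$ and $\delta^{\alpha-1}$ in the three regimes. The table follows from \eqref{eq:two1}, \eqref{eq:two2} and Theorem~\ref{thm:main}.
\end{proof}

The two rows differ for large $p$, so the geodesic hypothesis in Theorem~\ref{thm:main}(i) cannot be dropped.

\subsection{Unbounded Rewards}

The next assumption is \cite[Assumption 1]{wb}, together with the standing properness hypothesis of that paper.

\begin{assumption}\label{as:weighted}
Closed bounded subsets of $\X$ are compact, $r$ is continuous, $\gamma D_\kappa<1$, and for all arguments
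\begin{gather*}
 |r(x,a,y)-r(x',a,y)|\le L_r(\kappa(x)+\kappa(x'))\,d(x,x'),\qquad
 \Wass_p\big(P_0(\cdot\mid x,a),P_0(\cdot\mid x',a)\big)\le L\,d(x,x'),\\
 \int r(x,a,y)P_0(dy\mid x,a)\le R_\kappa\kappa(x),\qquad\int\kappa(y)P_0(dy\mid x,a)\le D_\kappa\kappa(x).
\end{gather*}
\end{assumption}

Taking the infimum over $x$ in the last condition shows that $D_\kappa\ge1$. Put $\bar V_\kappa=R_\kappa/(1-\gamma D_\kappa)$. By \cite[Theorem 1]{wb}, the iterates $\cT_\delta^n0$ are continuous and increase to a continuous function $V_\delta\le\bar V_\kappa\kappa$. This is the minimal non-negative fixed point of $\cT_\delta$ among functions of growth $O(\kappa)$.

\begin{theorem}\label{thm:weighted}
Under Assumption~\ref{as:weighted},
\begin{equation}\label{eq:weighted}
 [V_\delta]_\kappa\le L_r+\frac p2\,\frac{L\bar V_\kappa}{\delta}.
\end{equation}
For every choice of $p,\gamma,\delta$, $L_r\ge0$, $L>0$, $R_\kappa>0$ and $D_\kappa\in[1,1/\gamma)$, the right side is the supremum of $[V_\delta]_\kappa$ over all models and weights that satisfy Assumption~\ref{as:weighted} with these constants.
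\end{theorem}

\begin{proof}
We prove the bound and then approach it with finite models.

\paragraph{Upper bound.}
Fix $x,x',a$. Put $t=d(x,x')$, $h_x=r(x,a,\cdot)+\gamma V_\delta$ and $b=L_r(\kappa(x)+\kappa(x'))t$. Then $h_{x'}\le h_x+b$. At every state $x$ we have $\int h_x\,dP_0(\cdot\mid x,a)\le(R_\kappa+\gamma D_\kappa\bar V_\kappa)\kappa(x)=\bar V_\kappa\kappa(x)$. Let $\nu$ be feasible at $(x,a)$ with $\int h_x\,d\nu<\infty$. Apply \eqref{eq:mix2} to $h_{x'}$ with $\mu=P_0(\cdot\mid x',a)$, $\eta=P_0(\cdot\mid x,a)$ and
\[
 \rho=Lt,\qquad J=\int h_x\,d\nu+b,\qquad H=\bar V_\kappa\kappa(x'),\qquad H'=\bar V_\kappa\kappa(x).
\]
Taking the infimum over $\nu$ and the supremum over $a$, and using symmetry, gives \eqref{eq:weighted}.

\paragraph{Construction.}
Write $D=D_\kappa$. Fix an integer $n\ge1$ and $t\in(0,1]$ with $R:=R_\kappa-2L_rt>0$. Let $N$ be large, and put $\epsilon=N^{-(n+1)p}$. There is one action, and the states are the real numbers
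\[
 0,\quad x=-N,\quad x'=-N-t,\quad z=\delta N^{n+1},\quad z'=(\delta+Lt)N^{n+1},\quad y_j=N^{n+1-j}\ \ (1\le j\le n).
\]
Set $P_0(\cdot\mid x)=(1-\epsilon)\Delta_0+\epsilon\Delta_z$ and $P_0(\cdot\mid x')=(1-\epsilon)\Delta_0+\epsilon\Delta_{z'}$. The other transitions are deterministic:
\[
 z,z'\mapsto y_1\mapsto y_2\mapsto\dots\mapsto y_n\mapsto0\mapsto0 .
\]
The weight and the reward are
\begin{gather*}
 \kappa(0)=1,\qquad\kappa(x)=\kappa(x')=N+1,\qquad\kappa(z)=\kappa(z')=DN/\epsilon,\qquad\kappa(y_j)=D^{j+1}N/\epsilon,\\
 r(s,y)=2L_rNt\,\mathbf 1\{s=x'\}+(R/D)\,\kappa(y)\mathbf 1\{y>0\}.
\end{gather*}
At $x$ and $x'$, the nominal mean of $\kappa$ is at most $1+DN\le D(N+1)$, and that of $r$ is at most $R_\kappa N$. Each deterministic transition multiplies $\kappa$ by at most $D$. So both integral conditions hold. The reward condition holds because $x'$ is at distance at least $t$ from $x$ and at least $N$ from every other state.

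The kernel condition is immediate for the pairs $\{x,x'\}$ and $\{z,z'\}$. For large $N$, any other pair satisfies $|s-s'|\ge(|s|+|s'|)/2$. Also $\Wass_p(P_0(\cdot\mid s),\Delta_0)\le C|s|/N$ for all $s$, with $C$ independent of $N$. Thus Assumption~\ref{as:weighted} holds for large $N$.

\paragraph{Lower bound.}
The law $\Delta_0$ is feasible at $0$ and at $x$, so $V_\delta(0)=V_\delta(x)=0$. Put $h(y)=(R/D)\kappa(y)\mathbf 1\{y>0\}+\gamma V_\delta(y)$. Each $y_j$ is at distance at least $N$ from all other states, so the adversary can remove mass at most $(\delta/N)^p$ from it. Therefore
\[
 \min\{h(z),h(z')\}\ge\frac{RN}\epsilon\,\Sigma,\qquad\Sigma:=\sum_{j=0}^n\big(\gamma D(1-(\delta/N)^p)\big)^j.
\]
At $x'$, the mass that can be moved from $z'$ to states outside $\{z,z'\}$ is at most $\delta^p/(z'-y_1)^p=\epsilon\,\delta^p/(\delta+Lt-1/N)^p$. Hence
\[
 [V_\delta]_\kappa\ge\frac{V_\delta(x')}{2(N+1)t}\ge\frac N{N+1}\Big[L_r+\frac{R\,\Sigma}{2t}\Big(1-\frac{\delta^p}{(\delta+Lt-1/N)^p}\Big)\Big].
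\]
Let $N\to\infty$, then $n\to\infty$, and then $t\downarrow0$. The limit is the right side of \eqref{eq:weighted}.
\end{proof}

In this construction, nearly all of the mean of $\kappa$ comes from an event of small probability. A higher moment condition rules this out.

\begin{theorem}\label{thm:moment}
Let Assumption~\ref{as:weighted} hold. Suppose that for some $q\in(1,\infty]$ and $K<\infty$, and for all arguments, $\|\kappa\|_{L^q(P_0(\cdot\mid x,a))}\le D_\kappa\kappa(x)$ and
\begin{equation}\label{eq:joint}
 r(x',a,y')-r(x,a,y)\le K\kappa(x')\min\{d(x,x'),1\}+K\kappa(y')\min\{d(y,y'),1\}.
\end{equation}
Then, with $\beta=\min\{1,\ p(1-1/q)\}$,
\[
 [V_\delta]_\kappa\le L_r+\frac{2pKLD_\kappa}{\delta}\sum_{k\ge1}(\gamma D_\kappa)^{k-1}\min\{m_k\delta,1\}^\beta .
\]
If $L>1$ and $\alpha_\kappa=\log(1/(\gamma D_\kappa))/\log L$, the bound is $O(\delta^{\min\{\alpha_\kappa,\beta\}-1})$ as $\delta\downarrow0$, with an extra factor $\log(1/\delta)$ when $\alpha_\kappa=\beta$.
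\end{theorem}

\begin{remark}
Condition \eqref{eq:joint} follows from Assumption~\ref{as:weighted} if $r=r(x,a)$ and $\kappa(x)\le C\kappa(x')$ whenever $d(x,x')\le1$, as is the case for polynomial and logarithmic weights. One can then take $K=\max\{R_\kappa,(1+C)L_r\}$. The models in the preceding proof satisfy \eqref{eq:joint} with $K=\max\{2L_r,R_\kappa\}$. So the worst-case order remains $\delta^{-1}$ when $q=1$.
\end{remark}

\begin{proof}
Let $q'$ be the exponent conjugate to $q$. Put $\zeta(t)=\min\{t,1\}^\beta$ and $F(t)=Lt+\delta$, and define
\[
 g=2K\sum_{k\ge0}(\gamma D_\kappa)^k\,\zeta\circ F^k,\qquad\text{so that}\qquad g=2K\zeta+\gamma D_\kappa\,g\circ F.
\]
Here $F^k$ is the $k$th iterate. The function $g$ is non-negative, non-decreasing and concave. Since $\beta q'\le p$, the inequalities of Jensen and Minkowski give $\|g(T)\|_{q'}\le g(\|T\|_p)$ for every non-negative $T\in L^p$.

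We show by induction that each $v=\cT_\delta^n0$ satisfies
\begin{equation}\label{eq:ind}
 v(x')-v(x)\le\kappa(x')\big[K\zeta(t)+D_\kappa g(F(t))\big],\qquad t=d(x,x').
\end{equation}
This is clear for $n=0$. Assume it for $v$, fix $x,x',a$, and put $h_x=r(x,a,\cdot)+\gamma v$ and $\mu=P_0(\cdot\mid x',a)$. By \eqref{eq:joint} and \eqref{eq:ind}, $h_{x'}(z)-h_{x'}(y)\le\kappa(z)g(d(z,y))$. Any $\nu$ feasible at $(x,a)$ has $\Wass_p(\mu,\nu)\le F(t)$. H\"older's inequality under an optimal coupling gives
\begin{equation}\label{eq:holder}
 \int h_{x'}\,d\mu\le\int h_{x'}\,d\nu+D_\kappa\kappa(x')\,g(F(t)).
\end{equation}
Since $\mu$ is feasible at $(x',a)$ and $h_{x'}\le h_x+K\kappa(x')\zeta(t)$, we obtain \eqref{eq:ind} for $\cT_\delta v$.

Passing to the limit gives \eqref{eq:ind}, and hence \eqref{eq:holder}, for $v=V_\delta$. Now \eqref{eq:mix1} with $\rho=Lt$ yields
\[
 I_\delta(h_{x'},\mu)\le\int h_x\,d\nu+L_r(\kappa(x)+\kappa(x'))t+pLt\,D_\kappa\kappa(x')\frac{g(F(t))}{F(t)}.
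\]
By concavity, $g(F(t))/F(t)\le g(\delta)/\delta$. Optimizing over $\nu$ and $a$, and using $F^{k-1}(\delta)=m_k\delta$, gives the stated bound. The rate follows by splitting the sum as in Corollary~\ref{cor:rates}.
\end{proof}

\section{Wasserstein Ambiguity in the Noise}

For the operators \eqref{eq:noiseop}, a change of state must be offset by a change of the noise law. With $s=p$, the following condition is \cite[Assumption 3]{wb}. With $s=1$ it is weaker.

\begin{assumption}[Law matching of order $s$]\label{as:noise}
The maps $r$ and $f$ are continuous. For all $x,x'\in\X$, $\phi\in\Phi_{\rm M}$ and $\psi\in\cP_p(\W)$, some $\psi'\in\cP_p(\W)$ satisfies
\[
 \Wass_s(\psi,\psi')\le L\,d(x,x'),\qquad f(x',\cdot,\cdot)_\sharp(\phi\times\psi')=f(x,\cdot,\cdot)_\sharp(\phi\times\psi).
\]
\end{assumption}

\begin{theorem}\label{thm:noise}
Let ${\rm M}\in\{{\rm CAA},{\rm CAU}\}$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
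\item Let Assumption~\ref{as:noise} hold with $s=1$. Let $f$ be $1$-Lipschitz in $w$, and let $r$ be bounded with
\[
 |r(x,a,w)-r(x',a,w')|\le\omega_0(d(x,x'))+\omega_2(d(w,w'))
\]
for Lipschitz moduli $\omega_0,\omega_2$. Put $\omega_1=\omega_0+\omega_2(L\,\cdot)$ in \eqref{eq:fixed}. Then $\cT^{\rm M}_\delta$ has a unique bounded Borel fixed point. It has modulus $\bar\omega$, and it has modulus $\omega^*$ if $\W$ is geodesic or $p=1$. When $\omega_2=0$, the modulus $\omega^*$ is attained.
\item Let Assumption~\ref{as:noise} hold with $s=p$, and let $\X$ and $\W$ be proper. Suppose that $\gamma D_\kappa<1$ and, for all arguments,
\begin{gather*}
 |r(x,a,w)-r(x',a,w')|\le L_r(\kappa(x)+\kappa(x'))\big(d(x,x')+d(w,w')\big),\\
 \int r(x,a,w)\psi_0(dw)\le R_\kappa\kappa(x),\qquad\int\kappa(f(x,a,w))\psi_0(dw)\le D_\kappa\kappa(x).
\end{gather*}
Then the minimal non-negative fixed point $V^{\rm M}_\delta\le\bar V_\kappa\kappa$, which exists under these hypotheses by \cite[Theorem 2]{wb}, satisfies
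\[
 [V^{\rm M}_\delta]_\kappa\le L_r(1+L)+\frac p2\,\frac{L\bar V_\kappa}\delta .
\]
\end{enumerate}
\end{theorem}

In (i), any finite Lipschitz constant of $f$ in $w$ can be normalized to $1$ by rescaling the metric of $\X$.

\begin{proof}
Fix $x,x'$ and $\phi\in\Phi_{\rm M}$, and put $t=d(x,x')$. Let $\psi$ satisfy $\Wass_p(\psi,\psi_0)\le\delta$, and let $\psi'$ be its match from Assumption~\ref{as:noise}. The continuation terms of $\int h^\phi_{x'}d\psi'$ and $\int h^\phi_x\,d\psi$ are equal. We compare the reward terms under a $\Wass_1$-optimal coupling.

\paragraph{Bounded rewards.}
Let $v$ be continuous with modulus $\omega$. Jensen's inequality gives $\int h^\phi_{x'}d\psi'\le\int h_x^\phi\,d\psi+\omega_1(t)$. The function $h^\phi_{x'}$ is continuous with modulus $\omega_2+\gamma\omega$. Glue a $\Wass_p$-optimal coupling of $(\psi_0,\psi)$ to a $\Wass_1$-optimal coupling of $(\psi,\psi')$. Proposition~\ref{prop:step} on $\W$ gives
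\[
 I_\delta(h^\phi_{x'},\psi_0)\le\int h_x^\phi\,d\psi+\omega_1(t)+\bS(\omega_2+\gamma\omega)(Lt),
\]
with $\cS$ in place of $\bS$ if $\W$ is geodesic. This is the one-step comparison in the proof of Theorem~\ref{thm:main}, and the iteration there applies unchanged.

For attainment when $\omega_2=0$, take one action, $\X=[0,\infty)$, $\W=\R$, $f(x,w)=(Lx+w)_+$, $\psi_0=\Delta_\delta$ and $r=\omega_0(x)$. Translating the noise by $L(x-x')$ verifies Assumption~\ref{as:noise}. The available laws of the next state are exactly those of the half-line model, so the value function is $\omega^*$.

\paragraph{Weighted rewards.}
Take $v=V^{\rm M}_\delta$ and $b=L_r(1+L)(\kappa(x)+\kappa(x'))t$. Then $\int h_{x'}^\phi d\psi'\le J:=\int h_x^\phi\,d\psi+b$, and we may assume $J<\infty$. In the same way, the match $\psi_0'$ of $\psi_0$ satisfies $\int h^\phi_{x'}d\psi_0'\le\bar V_\kappa\kappa(x)+b$. Also $\int h_{x'}^\phi d\psi_0\le\bar V_\kappa\kappa(x')$. Apply \eqref{eq:mix2} with $(\mu,\nu,\eta)=(\psi_0,\psi',\psi_0')$, $\rho=Lt$, $H=\bar V_\kappa\kappa(x')$ and $H'=\bar V_\kappa\kappa(x)$. Optimizing over $\psi$ and $\phi$ completes the proof.
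\end{proof}

\section{Conclusion}

For bounded rewards on geodesic spaces, the worst-case regularity of a Wasserstein robust value function is that of one model on the half-line. When rewards are Lipschitz and $\gamma L>1$, the optimal Lipschitz constant has order $(p/\delta)^{1-\alpha}$. This is the slope of an $\alpha$-H\"older function at scale $\delta/p$. Under the general weighted hypotheses of \cite{wb}, the optimal constant is $L_r+pL\bar V_\kappa/(2\delta)$.

Some constants remain open. For $p>1$ on general Polish spaces, we determine the optimal constant only for $L>1$ and up to the factor $c_p$, which tends to $1$ as $p\to\infty$. We do not claim that the exponent $\beta$ in Theorem~\ref{thm:moment} or the constant in Theorem~\ref{thm:noise}(ii) is optimal.

\end{document}
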